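\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\Ss}{\mathcal S}
\newcommand{\B}{\mathcal B}
\newcommand{\Bo}{\mathcal B^{\circ}}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Ll}{\mathcal L}
\newcommand{\F}{\mathbb F}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{Generic Detectability and Isolability of Topology Failures with Unknown Initial States in Networks of Nondegenerate Linear Subsystems}
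\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xia, Zhang and Shang characterized the generically detectable and isolable link failures in a network of identical linear subsystems. Their criteria compare responses that start from the same initial state, which the detector must therefore know. We remove this requirement. Our detector knows the model, including its weights, sees one noise-free output trajectory, and must be correct for almost every initial state. We give graph conditions, checkable in polynomial time, that are necessary for generic detectability and isolability in this sense. They are also sufficient if the subsystem is nondegenerate, as almost all multi-input multi-output subsystems are, or if its transfer index is infinite and every node keeps a self-loop. For infinite transfer index and either a strongly connected graph or diffusive coupling, the earlier distance condition already gives the stronger detectability. For unrestricted subsystems the problem contains structural output controllability, and we do not solve it. Finally, for infinite transfer index and permanent self-loops, the number of sensors needed to detect every single-link failure can be approximated within a logarithmic factor, and this order is optimal unless $\mathrm P=\mathrm{NP}$.
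\end{abstract}

\noindent\textbf{Keywords:} topology failure, unknown initial state, generic property, networked system, sensor placement.

\section{Introduction}
The loss of a link in a power grid or a communication network usually has to be inferred from a few measured nodes. Before a detector is designed, one wants to know which failures leave a trace in these measurements and which of them can be told apart.

Several answers are available for given numerical weights. Rahimian and Preciado \cite{RP} locate a failure from jumps in output derivatives at the instant when it occurs. Battistelli and Tesi \cite{BT1,BT2} and Patil, Tesi and Trenn \cite{PTT} describe indiscernible topology changes through eigenspaces. Recently, Fattore and Valcher \cite{FV} treated discernibility modulo synchronization, and Gill and Li \cite{GL} described all networks that reproduce the outputs of a given one from the same initial states.

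An answer in terms of the graph was obtained by Zhang, Xia, Zhang and Shang \cite{Z}. For identical subsystems, their main theorem states that a failure is detectable for almost all weights if and only if
\begin{equation}\label{old}
d_{\min}\le r_{\max}-1 .
\end{equation}
Here $d_{\min}$ is the distance from the heads of the failed links to the sensors, and $r_{\max}$ is the transfer index of the subsystem. For $r_{\max}=\infty$, condition (\ref{old}) means $d_{\min}<\infty$.

Detectability in \cite{Z} means that the nominal and the faulty network respond differently to some \emph{common} initial state. With few sensors, however, the initial state is rarely available. The faulty output may then be a nominal output that started elsewhere. This can happen to every faulty output even when the failed link enters a sensor node (Section~\ref{sec:ex}).

The closest work on unknown initial states is that of Boukhobza and Hamelin \cite{BH1,BH2}. They give graphical conditions for distinguishing the modes of a switched structured system, whose nonzero entries are free parameters. Networks of single integrators belong to that setting, and we claim no priority for a graph test in this special case. Networks of higher-order subsystems do not belong to it, because their state matrices contain fixed entries and may repeat each weight many times. Our contributions are the following.

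1) We prove that two topologies generically have the same set of outputs if and only if they do so with single integrators at the nodes (Theorem~\ref{thm:red}). This holds for nondegenerate subsystems, which include almost all subsystems of every order. It also holds if $r_{\max}=\infty$ and every node keeps a self-loop.

2) Under either hypothesis, we give necessary and sufficient graph conditions for generic detectability and isolability with unknown initial state (Theorems~\ref{thm:det} and~\ref{thm:iso}). For nondegenerate subsystems, the digraph, the sensors and the failures are arbitrary. Necessity holds for every subsystem.

3) For $r_{\max}=\infty$, we show that (\ref{old}) itself yields the stronger detectability if the graph is strongly connected or the coupling is diffusive (Theorem~\ref{thm:diff}). Diffusive coupling has dependent weights and is not covered by the theorem of \cite{Z}. We also show that the hypotheses in 2) cannot simply be dropped.

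4) For $r_{\max}=\infty$ and permanent self-loops, we determine the order of approximability of sensor placement for single-link failures (Proposition~\ref{prop:place}).

Section 2 states the problem. Sections 3 and 4 treat algebraic conditions and genericity, and Section 5 contains the graph conditions. Sections 6 and 7 deal with sensor placement and examples, and Section 8 concludes.

\emph{Notations:} $e_j$ is the $j$th unit vector, $\otimes$ the Kronecker product, and $\adj$ the adjugate. The submatrix of $M$ with rows $X$ and columns $Y$ is $M_{XY}$.

\section{Problem Formulation and Preliminaries}
\subsection{Preliminaries}
A link $(j,i)$ has tail $j$, head $i$ and weight $w_{ij}$. Paths and cycles do not repeat nodes. A single node is a path, and a self-loop is a cycle. \emph{Disjoint} always means node-disjoint. A \emph{cyclic component} is a strongly connected component with at least one link, regarded as a subgraph.

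Fix a nonempty set $\Ss$ of sensor nodes. A node is \emph{visible} if it reaches $\Ss$ by a path. A link or subgraph is visible if all its nodes are. To \emph{attach a chain of length $h$ at $i$} is to add a path of $h$ new nodes and a link from its last node to $i$. For $h=0$ nothing is added.

\subsection{Detectability and Isolability from Outputs Only}
We use the model of \cite{Z}. On a digraph $\G=(\V,\E)$ with $N$ nodes,
\[
\dot x_i=Ax_i+\sum_{j}w_{ij}Hx_j,\qquad y_i=Cx_i,
\]
where $A,H\in\mathbb R^{n\times n}$ and $C\ne0$. Let $W=[w_{ij}]$, and let $S$ have the rows $e_s\tp$, $s\in\Ss$. Then
\begin{equation}\label{model}
\dot x=\Phi x,\quad y=Qx,\qquad \Phi=I_N\otimes A+W\otimes H,\quad Q=S\otimes C .
\end{equation}
Invisible nodes do not affect $y$. A failure $\E_f\subseteq\E$ deletes its links and leaves the graph $\bar\G$ with matrix $\bar W$. For a failure set $\mathbb E=\{\E_1,\dots,\E_r\}$, put $\E_0=\emptyset$ and $\G_a=(\V,\E\setminus\E_a)$, with matrices $W_a$ and $\Phi_a$.

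\begin{definition}\label{def:main}
For given weights, $\mathbb E$ is \emph{output-only isolable} if there is a map $\delta$ from output trajectories to $\{0,\dots,r\}$ such that $\delta(t\mapsto Qe^{\Phi_at}x_0)=a$ for each $a$ and almost every $x_0$. A failure $\E_f$ is \emph{output-only detectable} if $\{\E_f\}$ is output-only isolable.
\end{definition}

The map $\delta$ may depend on the weights. If it may also read $x_0$, one recovers the notions of \cite{Z} (see Proposition 2 there). Definition~\ref{def:main} is therefore the stronger requirement.

The subsystem enters through the function
\begin{equation}\label{T}
T(\lambda,\mu)=C(\lambda I-A-\mu H)^{-1}=\frac{P(\lambda,\mu)}{d(\lambda,\mu)}=\sum_{k\ge0}\mu^kT_k(\lambda).
\end{equation}
Here $P$ is a polynomial matrix and $d$ is the least common denominator of the entries. As $d$ divides $\det(\lambda I-A-\mu H)$, we take it monic in $\lambda$. We have $T_k=C[(\lambda I-A)^{-1}H]^k(\lambda I-A)^{-1}$, so the transfer index of \cite{Z} is $r_{\max}=\sup\{k:T_k\neq0\}$. Thus $r_{\max}=\infty$ if and only if $d$ depends on $\mu$.

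\begin{definition}
The subsystem is \emph{nondegenerate} if some $\lambda_0\in\mathbb C$ satisfies
\[
d(\lambda_0,0)=0,\qquad \partial_\mu d(\lambda_0,0)\ne0,\qquad P(\lambda_0,0)\ne0 .
\]
\end{definition}

Nondegeneracy implies $r_{\max}=\infty$. It only asks for one mode of the subsystem that is measured and that responds to the coupling.

\begin{lemma}\label{lem:nd}
The subsystem is nondegenerate if $A$ has an eigenvalue $\lambda_0$ of geometric multiplicity one whose left and right eigenvectors satisfy $l\tp Hu\neq0$ and $Cu\ne0$. This holds
(a) if $H=b\gamma\tp$ with $(A,b)$ controllable and with $(A,\gamma\tp)$ and $(A,C)$ observable;
(b) for almost all $A$, given any nonzero $H$ and $C$.
\end{lemma}
\begin{proof}
We have $\adj(\lambda_0I-A)=\kappa ul\tp$ with $\kappa\ne0$. Write $\det(\lambda I-A-\mu H)=dg$, so that $C\adj(\lambda I-A-\mu H)=Pg$. At $(\lambda_0,0)$ we get $Pg\ne0$, hence $d=0$, and then $g\,\partial_\mu d=-\kappa l\tp Hu\ne0$.

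Part (a) follows from the PBH test. For (b), it suffices that $\det(\lambda I-A)$ and
\[
\tr(\adj(\lambda I-A)H)\,\tr(\adj(\lambda I-A)C\tp C)
\]
have a nonzero resultant. This resultant is a polynomial in $A$. In a generic basis neither $H$ nor $C\tp C$ has a zero diagonal entry. The resultant is nonzero when $A$ is diagonal in such a basis, with distinct eigenvalues.
\end{proof}

Our main results use either one of the following hypotheses.
\begin{itemize}
\item[(A1)] The subsystem is nondegenerate.
\item[(A2)] $r_{\max}=\infty$, and every node has a self-loop that belongs to none of the failures.
\end{itemize}

\section{Algebraic Conditions for Output-Only Detectability and Isolability}
Let $\B(W)=\{t\mapsto Qe^{\Phi t}x_0\}$ be the space of outputs of (\ref{model}). Let $\Bo(W)=\{t\mapsto Se^{Wt}\xi\}$ be the same space for single integrators.

\begin{proposition}\label{prop:alg}
Let $O_a$ be the matrix obtained by stacking $Q\Phi_a^k$, $0\le k<2Nn$. The following are equivalent:
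(1) $\mathbb E$ is output-only isolable;
(2) the spaces $\B(W_0),\dots,\B(W_r)$ are pairwise distinct;
(3) the spaces $\im O_0,\dots,\im O_r$ are pairwise distinct.
\end{proposition}
\begin{proof}
The map from $x_0$ to the output is a linear surjection onto $\B(W_a)$. So (1) requires $\delta=a$ almost everywhere on $\B(W_a)$, which implies (2).

Given (2), let $\delta(y)$ be the index of a space of least dimension that contains $y$. An error on $\B(W_a)$ can occur only in $\B(W_a)\cap\B(W_b)$ with $b\ne a$ and $\dim\B(W_b)\le\dim\B(W_a)$. These are finitely many proper subspaces of $\B(W_a)$, so (1) holds.

By the Cayley--Hamilton theorem for $\diag(\Phi_a,\Phi_b)$, two outputs agree when their derivatives of order less than $2Nn$ agree at $t=0$. Hence (2) and (3) are equivalent.
\end{proof}

Complexification preserves equality and inequality of these spaces, so we allow complex initial states from now on.

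\begin{proposition}\label{prop:easy}
For every subsystem, $\Bo(W_a)=\Bo(W_b)$ implies $\B(W_a)=\B(W_b)$.
\end{proposition}
\begin{proof}
There is a constant matrix $X$ with $Se^{W_at}=Se^{W_bt}X$, that is, $SW_a^l=SW_b^lX$ for all $l$. Write $C(A+\mu H)^k=\sum_l\mu^lC_{kl}$. Then
\[
Q\Phi_a^k=\sum_lSW_a^l\otimes C_{kl}=Q\Phi_b^k(X\otimes I).
\]
Thus $\B(W_a)\subseteq\B(W_b)$. The reverse inclusion follows by symmetry.
\end{proof}

We will compare output spaces through their parity relations \cite{CW}. A polynomial row $p(\mu)=\sum_kp_k\mu^k$ is a \emph{parity relation} of $\mathcal X=\{t\mapsto Fe^{Mt}\xi\}$ if $p(d/dt)$ annihilates $\mathcal X$. Equivalently, $\sum_kp_kFM^k=0$. The next facts are standard.

\begin{lemma}\label{lem:par}
A row $p$ is a parity relation of $\mathcal X$ if and only if $p(\mu)F(\mu I-M)^{-1}$ is polynomial. If $\mathcal X'$ is another space of this form and every parity relation of $\mathcal X$ is one of $\mathcal X'$, then $\mathcal X'\subseteq\mathcal X$.
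\end{lemma}
\begin{proof}
The first claim follows from
\begin{equation}\label{div}
p(\mu)F(\mu I-M)^{-1}=\sum_kp_kF\sum_{l<k}\mu^{k-1-l}M^l+\Big(\sum_kp_kFM^k\Big)(\mu I-M)^{-1}.
\end{equation}
Suppose $\eta\in\mathcal X'\setminus\mathcal X$. Finitely many derivatives at $0$ determine the elements of $\mathcal X+\mathcal X'$. So some functional $y\mapsto(p(d/dt)y)(0)$ vanishes on $\mathcal X$ but not on $\eta$. Since $\mathcal X$ is closed under differentiation, $p$ is a parity relation of $\mathcal X$. It is not one of $\mathcal X'$.
\end{proof}

\section{Genericity of Output-Only Detectability and Isolability}
Let $\F\subset\mathbb C$ be the algebraic closure of the field generated by the entries of $A$, $H$ and $C$. It contains the coefficients of $P$ and $d$. Call the link weights $w$ \emph{free} if they are algebraically independent over $\F$. Since $\F$ is countable, almost all weights are free.

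\begin{proposition}\label{prop:gen}
A failure set is output-only isolable either for all free weights or for none.
\end{proposition}
\begin{proof}
The minors of $O_a$, $O_b$ and $[O_a,O_b]$ are polynomials in $w$ over $\F$. So the three ranks are the same for all free weights, and they decide condition (3) of Proposition~\ref{prop:alg}.
\end{proof}

In the first case we call the failure set \emph{generically} output-only isolable, and likewise for detectability. From now on all weights are free, including those of attached chains.

Let $K$ be a strongly connected subgraph with at least one link and adjacency matrix $W_K$. Let $\chi_K(\mu)$ be $\det(\mu I-W_K)$ with all factors $\mu$ removed. The monomials of $\chi_K$ correspond bijectively to the families of disjoint cycles in $K$. Its degree is the largest number of nodes covered by such a family. Part (a) below is classical in structured systems theory (see \cite{Mu}); we include a proof.

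\begin{lemma}\label{lem:spec}
(a) $\chi_K$ is irreducible over $\F(w)$ and involves exactly the weights of $K$. Hence its roots are simple, and the polynomials of different subgraphs have no common root.

(b) Let $K$ be a cyclic component of a digraph with matrix $W$, and let $\chi_K(\alpha)=0$. Then $\alpha$ is a simple eigenvalue of $W$. Its eigenvector satisfies $v_j\ne0$ if and only if $K$ reaches $j$.

(c) Let $\alpha,\alpha'$ be nonzero eigenvalues of matrices whose entries are integer linear forms in $w$. Then $\alpha\notin\F$. If $\alpha'$ is algebraic over $\F(\alpha)$, then $\alpha'/\alpha\in\F$.
\end{lemma}
\begin{proof}
(a) Every link of $K$ lies on a cycle, so $\chi_K$ has degree exactly one in each weight of $K$. It is also homogeneous in $(\mu,w)$. If it is reducible, Gauss's lemma gives $\chi_K=f_1f_2$ with homogeneous factors in $\F[w,\mu]$, monic and of positive degree in $\mu$. Neither factor is a power of $\mu$, so the factors split the links of $K$ into two nonempty classes.

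A monomial of either factor is determined by its $w$-part. Hence nothing cancels in the product. Multiplying by the leading term of the other factor shows that each monomial of $f_1$ or $f_2$ represents a family of disjoint cycles. A single cycle does not split into two nonempty such families. So each cycle lies in one class and gives a monomial of that factor. As $K$ is connected, some node meets links of both classes, and thus lies on a cycle of each class. The product of the two monomials occurs in $\chi_K$, although the cycles are not disjoint. This is a contradiction.

(b) Simplicity follows from (a). If the eigenvector $v_K$ of $W_K$ vanished at a node, $\alpha$ would remain an eigenvalue after deleting that node. Then $\chi_K$ would divide, in $\F[w,\mu]$, a nonzero polynomial that omits a weight of $K$. This is impossible, so $v_K$ has no zero entry. Normalize it to have entries in $\F(w_K,\alpha)$, where $w_K$ denotes the weights of $K$.

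Let $D$ be the set of nodes outside $K$ that $K$ reaches. Then $v$ equals $v_K$ on $K$, equals $(\alpha I-W_{DD})^{-1}W_{DK}v_K$ on $D$, and vanishes elsewhere. For $j\in D$, the entry $v_j$ is a rational function of the weights outside $K$, which are algebraically independent over $\F(w_K,\alpha)$. This function is nonzero, as one sees by keeping only the weights on one path from $K$ to $j$.

(c) Fix a weight $w_*$. The numbers $\alpha/w_*$ and $\alpha'/w_*$ are algebraic over $\F(w/w_*)$, while $w_*$ is transcendental over that field. So if a polynomial over $\F$ vanishes at $(\alpha,\alpha')$, each of its homogeneous components does. Both claims follow.
\end{proof}

Let $\Pp(W)$ be the space of polynomial functions in $\Bo(W)$, and put $\Ll_\alpha(W)=S\ker(\alpha I-W)$. By Lemma~\ref{lem:spec},
\begin{equation}\label{dec}
\Bo(W)=\Pp(W)\oplus\bigoplus_{\alpha\ne0}e^{\alpha t}\Ll_\alpha(W).
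\end{equation}
The space $\Ll_\alpha(W)$ is a line if $\chi_K(\alpha)=0$ for a visible cyclic component $K$, and is zero otherwise.

\begin{lemma}\label{lem:pole}
Let $f\in\F[\lambda,\mu]$ be an irreducible factor of $d$ that depends on $\mu$, and let $\alpha\notin\F$. Then $f(\cdot,\alpha)$ has a root $\beta$. Every polynomial over $\F$ that vanishes at $(\beta,\alpha)$ is a multiple of $f$. Moreover, $d(\beta,0)\ne0$, and $T(\cdot,\alpha)$ has a pole at $\beta$.
\end{lemma}
\begin{proof}
Since $d$ is monic in $\lambda$, the factor $f$ has positive degree in $\lambda$ and a constant leading coefficient. So $\beta$ exists. The common zeros of two coprime polynomials in $\F[\lambda,\mu]$ lie in $\F^2$, which gives the second claim. Finally, $f$ does not divide $d(\lambda,0)$, and by the minimality of $d$ it does not divide every entry of $P$. Hence $d(\beta,0)\neq0$ and $P(\beta,\alpha)\ne0$.
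\end{proof}

We can now prove the converse of Proposition~\ref{prop:easy}. The difficulty is that different eigenvalues of $W$ might produce the same pole of the network, so that their output directions mix.

\begin{theorem}\label{thm:red}
Assume (A1) or (A2), and let the weights be free. Then $\B(W_a)=\B(W_b)$ if and only if $\Bo(W_a)=\Bo(W_b)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:easy} we may assume $\B(W_a)=\B(W_b)$, and must show that the summands in (\ref{dec}) agree.

We use the usual modal decomposition (cf.\ \cite{FM}). For $W\in\{W_a,W_b\}$, choose a basis in which $W=\diag(J,\alpha_1,\dots,\alpha_h)$, with $J$ nilpotent and all $\alpha_i\ne0$. In this basis $S$ becomes $[F,Sv_1,\dots,Sv_h]$, and $\Pp(W)=\{Fe^{Jt}\xi\}$. The Laplace transforms of the elements of $\B(W)$ are the constant linear combinations of the columns of
\begin{equation}\label{Y}
Y(\lambda)=\Big[\sum_kFJ^k\otimes T_k(\lambda),\ Sv_1\otimes T(\lambda,\alpha_1),\ \dots,\ Sv_h\otimes T(\lambda,\alpha_h)\Big].
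\end{equation}
By (\ref{T}), the poles of the first block are roots of $d(\lambda,0)$.

Under (A2), let $f$ be any irreducible factor of $d$ that depends on $\mu$. Under (A1), let $f$ be the irreducible factor that vanishes at $(\lambda_0,0)$. It depends on $\mu$, and $d/f$ does not vanish at that point. By the implicit function theorem, the zeros of $d$ near $(\lambda_0,0)$, and those of $f$, form one analytic graph $\mu=\phi(\lambda)$. Here $\phi(\lambda_0)=0$, and $\phi\not\equiv0$ because $d(\lambda,0)\not\equiv0$.

\emph{Step 1: the exponential parts.} Let $\alpha$ be a nonzero eigenvalue of $W_a$ or $W_b$, and take $\beta$ from Lemma~\ref{lem:pole}. Suppose that a nonzero eigenvalue $\alpha'$ of either matrix satisfies $d(\beta,\alpha')=0$. We claim that $\alpha'=\alpha$.

Since $d(\beta,0)\ne0$, the number $\alpha'$ is algebraic over $\F(\beta)$, and hence over $\F(\alpha)$. Lemma~\ref{lem:spec}(c) gives $\alpha'=\kappa\alpha$ with $\kappa\in\F$.

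Under (A1), the polynomial $d(\lambda,\kappa\mu)$ vanishes at $(\beta,\alpha)$ and is therefore a multiple of $f$. So $d(\lambda,\kappa\phi(\lambda))=0$ near $\lambda_0$. This forces $\kappa\phi=\phi$, and hence $\kappa=1$.

Under (A2), let $\chi_K(\alpha)=\chi_{K'}(\alpha')=0$, where $K$ and $K'$ are cyclic components of either graph. By irreducibility, $\chi_{K'}(\kappa\mu)$ is a constant multiple of $\chi_K(\mu)$. The two highest coefficients give $\tr W_{K'}=\kappa\tr W_K$. Both traces are nonempty sums of distinct weights, so again $\kappa=1$.

By the claim, only the block of (\ref{Y}) that belongs to $\alpha$ can have a pole at $\beta$. The principal parts at $\beta$ of the transforms of $\B(W)$ therefore form the space $\Ll_\alpha(W)\otimes\mathcal Z$. Here $\mathcal Z\ne0$ is spanned by the principal parts of the columns of $T(\cdot,\alpha)$, and is the same for both matrices. Hence $\Ll_\alpha(W_a)=\Ll_\alpha(W_b)$.

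\emph{Step 2: the polynomial parts.} Under (A2) both matrices are nonsingular, so these parts are zero. Assume (A1). Near $(\lambda_0,0)$ we have $d=(\phi(\lambda)-\mu)u$ with $u$ analytic and nonvanishing. Put $M(\lambda)=(P/u)(\lambda,\phi(\lambda))$. Then $M(\lambda_0)\neq0$, and $T-M(\lambda)/(\phi(\lambda)-\mu)$ is analytic near $(\lambda_0,0)$. Thus $T_k-M\phi^{-k-1}$ is analytic at $\lambda_0$ for each $k$.

The blocks $Sv_i\otimes T(\lambda,\alpha_i)$ are analytic at $\lambda_0$, since $d(\lambda_0,\cdot)$ is a nonzero polynomial over $\F$ and $\alpha_i\notin\F$. Up to terms analytic at $\lambda_0$, we therefore have
\[
Y(\lambda)=\big[F(\phi(\lambda)I-J)^{-1}\otimes M(\lambda),\ 0\big].
\]
Let $p$ be a polynomial row. It follows that $(p(\phi(\lambda))\otimes I)Y(\lambda)$ is analytic at $\lambda_0$ if and only if $p(\mu)F(\mu I-J)^{-1}$ has no pole at $0$. The first property depends only on $\B(W)$. By Lemma~\ref{lem:par}, the second says that $p$ is a parity relation of $\Pp(W)$. So $\Pp(W_a)$ and $\Pp(W_b)$ have the same parity relations, and they are equal.
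\end{proof}

\section{Graph-theoretic Conditions for Generic Output-Only Detectability and Isolability}
\subsection{Conditions for Generic Detectability}
For a digraph $\D$ and a node set $\mathcal T$, let $\nu(\D,\mathcal T)$ be the largest number of nodes covered by a disjoint family of cycles and of paths ending in $\mathcal T$. Let $\nu_i(\D)$ be the same maximum for $\mathcal T=\Ss$ when one of the paths must start at $i$. It is $-\infty$ if $i$ is invisible. Define
\[
\theta(\D)=\nu(\D,\Ss)-\nu(\D,\emptyset),\qquad
\pi_j(\D)=\nu(\D,\{j\})-\nu(\D,\emptyset),\qquad
\zeta_i(\D)=\nu(\D,\Ss)-\nu_i(\D).
\]
We call $\pi_j$ the \emph{depth} of $j$ and $\zeta_i$ the \emph{slack} of $i$. We need three intermediate results. The first is Hosoe's theorem in its dual form.

\begin{lemma}[\cite{Ho}]\label{lem:hosoe}
If all nodes of $\D$ are visible and its matrix $W$ has free weights, then $\dim\Bo(W)=\nu(\D,\Ss)$.
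\end{lemma}

Invisible cycles contribute equally to both terms of $\theta$, so $\theta$ can be computed on the visible subgraph. Subtracting the number of exponential terms in (\ref{dec}) gives, for every digraph,
\begin{equation}\label{dimP}
\dim\Pp(W)=\theta(\D).
\end{equation}
Apply (\ref{dec}) and (\ref{dimP}) to the single sensor $j$. The polynomial signals at node $j$ form a space of dimension $\pi_j(\D)$ that is closed under differentiation. So they are exactly the polynomials of degree less than $\pi_j(\D)$. Furthermore, a scalar polynomial $g$ makes $g(\mu)e_j\tp(\mu I-W)^{-1}$ polynomial only if
\begin{equation}\label{minpoly}
\mu^{\pi_j(\D)}\mid g\quad\text{and}\quad\chi_K\mid g\ \text{ for every cyclic component $K$ that reaches $j$.}
\end{equation}

Now consider two topologies $\G_a$ and $\G_b$. Let $\G_\cap$, with matrix $W_\cap$, consist of their common links. The other links of $\G_c$, $c\in\{a,b\}$, are its \emph{private} links. For a cyclic component $K$ common to both graphs, put
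\[
R_K=\{i:\ \text{for some $c$, $(j,i)$ is a private link of $\G_c$ and $K$ reaches $j$ in $\G_c$}\}.
\]
No node of $R_K$ reaches $K$ in $\G_\cap$, since otherwise a private link would lie in $K$. Let $\hat\G$, with matrix $\hat W$, arise from $\G_\cap$ by attaching a chain of length $\pi_j(\G_c)$ at $i$ for each $c$ and each private link $(j,i)$ of $\G_c$.

\begin{lemma}\label{lem:two}
Let $K$ be a common cyclic component, $k$ a node of $K$, and $\chi_K(\alpha)=0$. Put
\[
\mathcal M_\alpha=\{Sx:\ (\alpha I-W_\cap)x\ \text{vanishes outside }R_K\}.
\]
Then $\dim\mathcal M_\alpha\ge2$ if and only if $\G_\cap$ has two disjoint paths from $\{k\}\cup R_K$ to $\Ss$.
\end{lemma}
\begin{proof}
We adapt the disjoint-path argument for generic ranks \cite{vdW} to a point $\alpha$ that depends on the weights. Write $M=W_\cap$, and let $D\supseteq R_K$ be the set of nodes that do not reach $K$ in $\G_\cap$. By Lemma~\ref{lem:spec} and block triangularity, the vectors $x$ in the definition vanish outside $K\cup D$ and are given by
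\[
x_K=\tau v_K,\qquad x_D=(\alpha I-M_{DD})^{-1}(\tau M_{DK}v_K+u),
\]
with $\tau\in\mathbb C$ and $u$ supported on $R_K$. So $\mathcal M_\alpha$ is the image of a matrix with one column for $\tau$, which we index by $k$, and one for each node of $R_K$. Its entries are rational functions of the weights outside $K$, with coefficients in $\F(w_K,\alpha)$.

Suppose that two disjoint paths exist. Set the weights outside $K$ to one on these paths and to zero elsewhere. Paths from $R_K$ avoid $K$, and $v_K$ has no zero entry. So the $2\times2$ submatrix indexed by the end nodes and the start nodes becomes diagonal and nonsingular. Its determinant is therefore nonzero for free weights.

Otherwise, Menger's theorem gives a node $z$ that meets all paths from $\{k\}\cup R_K$ to $\Ss$. If $z\in K$, no node of $R_K$ is visible in $\G_\cap$, and only column $k$ can be nonzero. If $z\notin K$, let $U$ be the set of nodes with a path to $\Ss$ that avoids $z$. This set contains $\Ss\setminus\{z\}$, is disjoint from $K\cup R_K$, and receives links only from $U\cup\{z\}$. Hence $(\alpha I-M_{UU})x_U=M_{Uz}x_z$. The matrix on the left is invertible by Lemma~\ref{lem:spec}(a), so $x_z$ determines $Sx$. In both cases $\dim\mathcal M_\alpha\le1$.
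\end{proof}

\begin{proposition}\label{prop:pair}
For free weights, $\Bo(W_a)=\Bo(W_b)$ if and only if all of the following hold.
\begin{itemize}
\item[(E1)] $\G_a$ and $\G_b$ have the same visible cyclic components.
\item[(E2)] For each such component $K$, with any node $k$ of $K$, the graph $\G_\cap$ has no two disjoint paths from $\{k\}\cup R_K$ to $\Ss$.
\item[(E3)] $\theta(\G_a)=\theta(\G_b)=\theta(\hat\G)$.
\end{itemize}
\end{proposition}
\begin{proof}
We first prove two inclusions that serve both directions. For $c\in\{a,b\}$,
\begin{equation}\label{incl}
\Pp(W_c)\subseteq\Pp(\hat W),\qquad \Ll_\alpha(W_c)\subseteq\mathcal M_\alpha ,
\end{equation}
where $\alpha$ is a root of $\chi_K$ for a common cyclic component $K$.

An element of $\Pp(W_c)$ is $S\xi(t)$ for a polynomial solution of $\dot\xi=W_c\xi$. For a private link $(j,i)$, the signal $w_{ij}\xi_j$ has degree less than $\pi_j(\G_c)$. The corresponding chain can deliver any such polynomial to $i$. With the remaining chains at rest, $\xi$ extends to a solution on $\hat\G$. This proves the first inclusion. For the second, let $W_cv=\alpha v$. Then $(\alpha I-W_\cap)v=(W_c-W_\cap)v$ is supported on $R_K$ by Lemma~\ref{lem:spec}(b).

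\emph{Sufficiency.} By (E1), the same nonzero exponents occur in both spaces. For each of them, (E2) and Lemma~\ref{lem:two} give $\dim\mathcal M_\alpha\le1$. So the lines $\Ll_\alpha(W_a)$ and $\Ll_\alpha(W_b)$ coincide by (\ref{incl}). Also, (E3), (\ref{dimP}) and (\ref{incl}) give $\Pp(W_a)=\Pp(\hat W)=\Pp(W_b)$. Now use (\ref{dec}).

\emph{Necessity.} Let $\mathcal X=\Bo(W_a)=\Bo(W_b)$. Its nonzero exponents determine the visible cyclic components by Lemma~\ref{lem:spec}(a). This gives (E1).

The parity relations of $\mathcal X$ of degree at most $h$ form a vector space. This space is defined by linear equations over the field generated by $\F$ and the weights of $\G_a$, and also over the corresponding field for $\G_b$. Its reduced echelon basis therefore has coefficients in the intersection of these fields. The intersection is the field $\F_\cap$ generated by $\F$ and the common weights.

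Let $p$ be an element of this basis, and put $q^c=pS(\mu I-W_c)^{-1}$. By (\ref{div}), $q^c$ is a polynomial over $\F_\cap$ in $\mu$ and the private weights. As the weights are free,
\[
q^c(\mu I-W_c)=pS
\]
is an identity in these variables, and its right side contains no private weight. Differentiating with respect to a private weight $w_{ij}$ of $\G_c$ gives
\[
\frac{\partial q^c}{\partial w_{ij}}=q^c_i\,e_j\tp(\mu I-W_c)^{-1}.
\]
(The same rank-one derivative is used for local network identifiability in \cite{LH}.) The left side is polynomial. By (\ref{minpoly}), $q_i^c$ is divisible by $\mu^{\pi_j(\G_c)}$, and by $\chi_K$ for each visible cyclic component $K$ that reaches $j$ in $\G_c$.

These divisors are monic, and by (E1) they contain no private weight. So the divisibility persists when all private weights are set to zero. We conclude that $q=pS(\mu I-W_\cap)^{-1}$ is polynomial, and that
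\begin{equation}\label{key}
\mu^{\pi_j(\G_c)}\mid q_i\ \text{ for each private link $(j,i)$ of $\G_c$},\qquad
\chi_K\mid q_i\ \text{ for visible $K$ and $i\in R_K$}.
\end{equation}
Since $h$ is arbitrary, linearity extends this to every parity relation $p$ of $\mathcal X$.

On $\hat\G$, the row $pS(\mu I-\hat W)^{-1}$ equals $q$ at the old nodes. At a chain node at distance $l$ from its attachment point $i$, it is a constant times $q_i/\mu^l$. By (\ref{key}) the row is polynomial. Lemma~\ref{lem:par} gives $\Bo(\hat W)\subseteq\mathcal X$. So the first inclusion in (\ref{incl}) is an equality for both $c$, and (E3) follows.

Finally, let $K$ be visible, let $\chi_K(\alpha)=0$, and let $(\alpha I-W_\cap)x$ be supported on $R_K$. By (\ref{key}),
\[
p(\alpha)Sx=q(\alpha)(\alpha I-W_\cap)x=0
\]
for every parity relation $p$ of $\mathcal X$. Lemma~\ref{lem:par} gives $e^{\alpha t}Sx\in\mathcal X$. Thus $\mathcal M_\alpha$ lies in the line $\Ll_\alpha(W_a)$, and Lemma~\ref{lem:two} yields (E2).
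\end{proof}

\begin{theorem}\label{thm:det}
Assume (A1) or (A2). A failure $\E_f$ is generically output-only detectable if and only if at least one of the following holds.
\begin{itemize}
\item[(C1)] Some visible cycle of $\G$ is not a visible cycle of $\bar\G$.
\item[(C2)] There are a link $(j,i)\in\E_f$ and a node $k$ that lies on a cycle of $\G$ and reaches $j$ in $\G$, such that $\bar\G$ has two disjoint paths to $\Ss$, one from $k$ and one from $i$.
\item[(C3)] Some link $(j,i)\in\E_f$ satisfies $\zeta_i(\bar\G)\le\pi_j(\G)-1$.
\end{itemize}
The ``only if'' part holds without (A1) and (A2).
\end{theorem}
\begin{proof}
Take $\G_a=\G$ and $\G_b=\G_\cap=\bar\G$. By Propositions~\ref{prop:alg}, \ref{prop:easy} and~\ref{prop:pair} and Theorem~\ref{thm:red}, it suffices to show that (E1)--(E3) all hold exactly when (C1)--(C3) all fail. Condition (C1) is the negation of (E1), so assume (E1).

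Clearly (C2) violates (E2). Conversely, suppose that (E2) fails through two paths that both start in $R_K$. By (E1), $\bar\G$ has a path from $k$ to $\Ss$. Follow it until it first meets one of the two paths, if it does, and continue along that one. This produces the paths required in (C2). So (C2) is the negation of (E2).

The graphs $\bar\G$, $\G$ and $\hat\G$ have the same visible cycles. Since $\bar\G\subseteq\G$, we get $\theta(\bar\G)\le\theta(\G)$, and (\ref{incl}) gives $\theta(\G)\le\theta(\hat\G)$. So (E3) means $\theta(\bar\G)=\theta(\hat\G)$. Equivalently, the inclusion $\Bo(\bar W)\subseteq\Bo(\hat W)$ is an equality.

By superposition, $\Bo(\hat W)$ is the sum of $\Bo(\bar W)$ and the output spaces obtained by attaching one chain at a time. By Lemma~\ref{lem:hosoe}, equality therefore holds if and only if no single chain increases $\nu(\bar\G,\Ss)$. A chain of length $\pi_j(\G)$ at $i$ changes this number to
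\[
\max\{\nu(\bar\G,\Ss),\ \nu_i(\bar\G)+\pi_j(\G)\}.
\]
This is an increase exactly when $\pi_j(\G)>\zeta_i(\bar\G)$. So (C3) is the negation of (E3).
\end{proof}

In terms of (\ref{dec}), a failure satisfying (C1) changes the set of exponents. If the exponents are unchanged, (C2) says that some mode reaches the sensors in different proportions, and (C3) concerns the polynomial part. Under (A2) all depths are zero, and the criterion becomes simpler.

\begin{corollary}\label{cor:loops}
Under (A2), a failure is generically output-only detectable if and only if it breaks a visible cycle, or makes a visible node invisible, or satisfies (C2). With a single sensor, only the first two cases can occur.
\end{corollary}

\subsection{Conditions for Generic Isolability}
\begin{theorem}\label{thm:iso}
Assume (A1) or (A2). A failure set $\mathbb E$ is generically output-only isolable if and only if every pair $\G_a,\G_b$, $0\le a<b\le r$, violates at least one of (E1)--(E3). The ``only if'' part holds without (A1) and (A2).
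\end{theorem}
\begin{proof}
By Proposition~\ref{prop:pair}, the condition says that the spaces $\Bo(W_a)$ are pairwise distinct. This is necessary by Propositions~\ref{prop:alg} and~\ref{prop:easy}, and sufficient by Proposition~\ref{prop:alg} and Theorem~\ref{thm:red}.
\end{proof}

\begin{remark}
All these conditions can be checked deterministically in time polynomial in $N$ and $r$. Disjoint paths are found by maximum flow. To compute $\nu(\D,\mathcal T)$, give each node capacity one and profit one. Add an uncapacitated hub with links from $\mathcal T$ and to all nodes, and find an integral circulation of maximum profit. For $\nu_i$, require unit flow from the hub to $i$. Every chain in $\hat\G$ has length at most $N$.
\end{remark}

\subsection{Strongly Connected and Diffusively Coupled Networks}
We say that the coupling is \emph{diffusive} if $\G$ has no self-loops and the diagonal of each $W_a$ is chosen to make all row sums zero. Thus $-W_a$ is the Laplacian of $\G_a$. In the \emph{undirected} version, opposite links share one weight and fail together. Propositions~\ref{prop:alg} and~\ref{prop:gen} hold for both versions with the same proofs.

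\begin{theorem}\label{thm:diff}
Let $r_{\max}=\infty$.

(a) With independent weights, every failure that contains a link of a visible cycle is generically output-only detectable. In particular, this holds for every nonempty failure if $\G$ is strongly connected.

(b) With directed or undirected diffusive coupling, $\mathbb E$ is generically output-only isolable if and only if $\G_0,\dots,\G_r$ have pairwise different sets of visible links. In particular, a failure is generically output-only detectable if and only if $d_{\min}<\infty$.
\end{theorem}
\begin{proof}
Let $V_a$ be the principal submatrix of $W_a$ on the visible nodes of $\G_a$. It determines $\B(W_a)$ and involves only weights of visible links. We claim that each nonzero eigenvalue $\alpha$ of $V_a$ has an eigenvector $v$ with $Sv\ne0$. In (a) this is Lemma~\ref{lem:spec}(b).

For directed diffusive coupling, suppose $Sv=0$, and let $U$ be the support of $v$. Then $v_U$ is an eigenvector of $(V_a)_{UU}$, a matrix that involves only links with head in $U$. Its characteristic polynomial is homogeneous and has degree at most one in each weight. So no irreducible factor other than $\mu$ is repeated, and $\alpha$ is simple. We may thus normalize $v_U$ to be algebraic over the field generated by $\F$ and those weights. Since $U$ is visible and misses $\Ss$, some link leads from $U$ to a visible node $z\notin U$. Row $z$ reads $\sum_{j\in U}w_{zj}v_j=0$, which contradicts the freeness of the weights.

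In the undirected case, a connected Laplacian network is generically observable from any node $s$ (cf.\ \cite{GR}). To see this, it suffices to find one observable choice of weights, and we grow a spanning tree from $s$. Suppose that the current tree has $h$ nodes and is observable, and add a leaf with a small positive weight. The old nonzero eigenvalues stay simple, and their eigenvectors stay nonzero at $s$. The two remaining eigenvectors are the all-ones vector and, by orthogonality, a vector close to $(1,\dots,1,-h)\tp$. Both are nonzero at $s$. This proves the claim.

Now suppose $\B(W_a)=\B(W_b)$. Let $\F_b$ be generated by $\F$ and the weights of the visible links of $\G_b$. For a nonzero eigenvalue $\alpha$ of $V_a$, Lemmas~\ref{lem:spec}(c) and~\ref{lem:pole} give a pole $\beta$ of $Sv\otimes T(\cdot,\alpha)$. The columns of this matrix are transforms of elements of $\B(W_b)$. So $\beta$ is an eigenvalue of $I\otimes A+V_b\otimes H$, and is algebraic over $\F_b$. Since $d(\beta,\alpha)=0\ne d(\beta,0)$, so is $\alpha$.

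Hence the coefficients of the characteristic polynomial of $V_a$ are algebraic over $\F_b$. They can therefore involve only weights of visible links of $\G_b$. With independent weights they involve every link on a visible cycle of $\G_a$, by Lemma~\ref{lem:spec}(a). Taking $\G_a=\G$ and $\G_b=\bar\G$ proves (a).

With diffusive coupling, $\tr V_a$ involves every visible link of $\G_a$. By symmetry the two sets of visible links agree. Conversely, equal sets give $V_a=V_b$. Finally, $\G$ and $\bar\G$ have different visible links exactly when a failed link is visible in $\G$, that is, when $d_{\min}<\infty$.
\end{proof}

\subsection{The Role of the Hypotheses}
\begin{remark}\label{rem:finite}
The condition $r_{\max}=\infty$ cannot be omitted from (A2) or from Theorem~\ref{thm:diff}(a). Let $r_{\max}<\infty$ and $\Ss=\{s\}$, and suppose that $\bar\G$ has a path of $r_{\max}+1$ nodes ending at $s$. By Lemma~\ref{lem:hosoe}, the rows $SW^l$, $0\le l\le r_{\max}$, are independent, and so are the rows $S\bar W^l$. Also $C_{kl}=0$ for $l>r_{\max}$ by (\ref{T}). The proof of Proposition~\ref{prop:easy} then applies in both directions and gives $\B(W)=\B(\bar W)$, whatever $d_{\min}$ is.
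\end{remark}

\begin{remark}
Without self-loops, $r_{\max}=\infty$ does not suffice for Theorem~\ref{thm:det}. Take $A=0$, $H=\diag(1,-1)$ and $C=[1,1]$, so that $\B(W)=\Bo(W)+\Bo(-W)$. Take the links $(1,2)$, $(2,1)$, $(1,3)$, $(2,4)$, $(1,4)$ and $\Ss=\{3,4\}$. The failure of $(1,4)$ satisfies (C2). With $\alpha^2=w_{12}w_{21}$, the lines $\Ll_{\pm\alpha}$ are spanned by $(w_{31},\,w_{41}\pm w_{42}w_{21}/\alpha)\tp$. They are distinct both before and after the failure. So both output spaces equal $\{c_0+c_1e^{\alpha t}+c_2e^{-\alpha t}:c_i\in\mathbb C^2\}$.
\end{remark}

A criterion for all subsystems would have to settle an older question. Consider a digraph $\D$ with matrix $M$, input nodes $\mathcal T$ and output nodes $\Ss$, and put $\mathcal R=\operatorname{span}\{M^ke_u:u\in\mathcal T,\ k\ge0\}$. It is \emph{structurally output controllable} if $S\mathcal R=\mathbb C^{|\Ss|}$ for almost all weights \cite{MP}. We know of no published graph characterization or deterministic polynomial-time test for this property.

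\begin{proposition}\label{prop:hard}
Structural output controllability reduces in polynomial time to generic output-only undetectability with unrestricted subsystems.
\end{proposition}
\begin{proof}
If an output node is not reached from $\mathcal T$, the answer is no. Other unreached nodes can be deleted. So assume that $\mathcal T$ reaches all $L$ nodes of $\D$. Let $J_h$ be the $h\times h$ upper shift matrix, and put
\[
A=\diag(J_L,0),\qquad H=\diag(0,J_{L+1}),\qquad C=[e_1\tp,e_1\tp].
\]
For this subsystem, $\B(W)$ consists of all polynomials of degree at most $L$ whose coefficient of $t^L$ lies in $\im SW^L$.

Form $\G$ by attaching a chain of length $L$ at each node of $\mathcal T$, and a further one at each node of $\Ss$. Let $\E_f$ consist of the links that join the latter chains to $\Ss$. The first nodes of these chains show that $SW^L$ has full row rank.

The columns of $S\bar W^L$ that belong to the chains at $\mathcal T$ are nonzero multiples of $SM^ke_u$, for $u\in\mathcal T$ and $0\le k<L$. They span $S\mathcal R$. By Lemma~\ref{lem:spec}(b) for the reversed graph, all uncontrollable eigenvalues of $M$ are zero. So $\im M^L\subseteq\mathcal R$, and the other columns add nothing. Thus $\B(W)=\B(\bar W)$ if and only if $S\mathcal R=\mathbb C^{|\Ss|}$.
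\end{proof}

\section{Sensor Placement for Generic Output-Only Detectability}
\begin{problem}\label{prob}
Let $r_{\max}=\infty$, and let $\G$ be weakly connected, with $N\ge2$ and a self-loop at every node. Find a smallest sensor set for which the failure of each single link other than a self-loop is generically output-only detectable.
\end{problem}

Let $\Ss_0$ contain one node from each strongly connected component that has no outgoing link. With known initial state, (\ref{old}) shows that $\Ss_0$ is optimal. Without it, the problem is harder.

\begin{proposition}\label{prop:place}
Problem~\ref{prob} can be approximated in polynomial time within the factor $2+\ln|\E|$. There is a constant $c>0$ such that approximation within $c\ln N$ is NP-hard.
\end{proposition}
\begin{proof}
The set $\V$ is feasible by (C2), and adding sensors preserves detectability. Each component without outgoing links contains the head of a link that may fail, so it must contain a sensor. Thus $|\Ss_0|$ is at most the optimum.

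Let $e$ be a link whose failure $\Ss_0$ does not detect. All nodes of $\G$ reach $\Ss_0$. By Theorem~\ref{thm:red} and (\ref{dec}), $W$ and $\bar W$ have the same $N$ simple nonzero eigenvalues. Corresponding eigenvectors can be scaled to have the same nonzero restriction to $\Ss_0$. A larger sensor set detects the failure if and only if some such pair of eigenvectors differs at one of its nodes. Hence $\Ss_0\cup\Ss'$ detects it if and only if $\Ss'$ meets
\[
\Sigma_e=\{s:\ \Ss_0\cup\{s\}\text{ detects the failure of }e\}.
\]
These sets are computed with Corollary~\ref{cor:loops}, and every feasible set meets all of them. As in \cite{Z}, we apply the greedy hitting set algorithm, whose ratio is at most $1+\ln|\E|$ \cite{Ch}. Adding $\Ss_0$ to its output proves the first claim.

For the second, take a set cover instance in which each element lies in some set. Create a node for each element $x$, a node for each set $Z$, and a node $t$. Add all self-loops, all links $(x,t)$ and $(Z,t)$, and the link $(x,Z)$ whenever $x\in Z$. A feasible set contains $t$. By Corollary~\ref{cor:loops}, the failure of $(x,t)$ is then detected if and only if there is a sensor at $x$ or at some $Z\ni x$. So $h+1$ feasible sensors yield a cover by at most $h$ sets.

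Conversely, place sensors at $t$ and on a cover. The failure of $(x,Z)$ satisfies (C2). If $Z$ is a sensor, use the paths $x\to t$ and $Z$. Otherwise use $x\to Z'$ and $Z\to t$, where $Z'\ni x$ is in the cover. The failure of $(Z,t)$ satisfies (C2) if $Z$ is a sensor, and makes $Z$ invisible otherwise. So the optimum is one plus the size of a minimum cover. The claim follows because, for some $c'>0$, it is NP-hard to approximate set cover within $c'$ times the logarithm of the instance size \cite{RS}.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{A Three-Node Network}
Take the links $(1,2)$, $(2,3)$, $(1,3)$ and $\Ss=\{3\}$, first with self-loops at all nodes. The failure of $(1,3)$ has $d_{\min}=0$, but it satisfies none of (C1)--(C3). So it is not generically output-only detectable for any subsystem. A second sensor at node $2$ creates the disjoint paths $1\to2$ and $3$. The failure then becomes detectable whenever $r_{\max}=\infty$.

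Now remove the self-loops, keep $\Ss=\{3\}$, and assume (A1). Only (C3) can apply.
\begin{center}
\begin{tabular}{cccc}
failed link $(j,i)$ & $\pi_j(\G)$ & $\zeta_i(\bar\G)$ & output-only detectable\\\hline
$(1,3)$ & 1 & 2 & no\\
$(2,3)$ & 2 & 1 & yes\\
$(1,2)$ & 1 & 0 & yes
\end{tabular}
\end{center}
The last two failures cannot be told apart, since in both cases $\Bo$ consists of the polynomials of degree at most one. With known initial state, link-disjoint generically detectable failures are always generically isolable \cite{Z}. That implication thus fails for unknown initial states.

\subsection{The Five-Node Network and the Power Network of \cite{Z}}
Example 2 of \cite{Z} has $r_{\max}=2$ and $\Ss=\{1\}$. There, (\ref{old}) holds for the failures of $(2,5)$, $(4,5)$ and $(5,1)$. After either of the first two, one of the paths $4\to5\to1$ and $2\to5\to1$ remains. By Remark~\ref{rem:finite}, neither is generically output-only detectable.

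For identical generators governed by the linearized swing equation,
\[
A=\begin{bmatrix}0&1\\0&-\sigma\end{bmatrix},\qquad H=e_2e_1\tp,\qquad C=e_1\tp ,
\]
and the coupling is undirected and diffusive. Lemma~\ref{lem:nd}(a) gives $r_{\max}=\infty$. By Theorem~\ref{thm:diff}(b), one phase-angle sensor in a connected grid generically detects every nonempty set of line outages without the initial state. This accounts for the change in the diagonal weights at neighboring buses, which is neglected in the example of \cite{Z}.

\section{Conclusions}
We have characterized generic detectability and isolability of topology failures when the initial state is unknown. The characterization covers nondegenerate subsystems on arbitrary digraphs. It also covers all subsystems of infinite transfer index on networks with permanent self-loops or diffusive coupling. With independent weights, the conditions of Theorems~\ref{thm:det} and~\ref{thm:iso} remain necessary for all other subsystems, but a complete criterion would also decide structural output controllability. The detector considered here uses exact weights and noise-free outputs. Relaxing these two assumptions is left open.

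\end{document}
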